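# An Almost Polynomial Lower Bound for Learning Nash Equilibrium in Two-Player Games with Independent Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how long two players need to reach an approximate Nash equilibrium when their payoff functions are private and independently drawn from a commonly known prior. It is proved that there are constants $\varepsilon,c>0$ such that, for every large $N$, some independent prior on $N\times N$ games with payoffs in $[0,1]$ has the following property. Every procedure in which the players exchange at most $N^{c/\log\log N}$ bits fails to reach an $\varepsilon$-Nash equilibrium, with probability tending to one. The prior is specially constructed, but it has a bounded density which is bounded away from zero. A bound of the same form holds for the number of periods needed by any Bayesian strategy process for this prior, however the players coordinate their equilibrium selections.

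## 1. Introduction

Jordan (1991) showed that myopic Bayesian players learn Nash equilibrium if their payoff functions are independent under a common prior. Jordan (1992) added that, for sufficiently uniform priors, convergence to a regular equilibrium is eventually exponential. Both results hold the size of the game fixed. They leave open whether independence, together with the extensive prior coordination that the model allows, lets players learn a large game quickly. The natural benchmark is a power of $\log N$, since an $N\times N$ game always has an approximate equilibrium which can be described in $O(\log^2N)$ bits (Lipton, Markakis and Mehta (2003)).

Lower bounds on learning come from communication complexity (Conitzer and Sandholm (2004)). Hart and Mansour (2010) obtained bounds for exact equilibria of many-player games, including an average-case bound for pure equilibria. Babichenko and Rubinstein (2017) proved that an approximate equilibrium of a two-player game requires $N^{\Omega(1)}$ bits, and Göös and Rubinstein (2018) raised this to $N^{2-o(1)}$. The last two results concern the worst case. They imply that some prior is hard, but not that an independent one is. The distinction matters, because a communication problem can be hard in the worst case and easy under every independent prior (Sherstov (2010)).

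The present paper shows that the polynomial lower bound survives independence, up to a factor of $\log\log N$ in the exponent. Theorem 2.2 gives an independent prior under which any procedure needs $N^{c/\log\log N}$ bits to reach an $\varepsilon$-equilibrium, for a small absolute constant $\varepsilon$. We know of no published bound of comparable size under independence.

The closest earlier work is by Fleming et al. (2026), who prove that the class PPAD is hard for query algorithms with a random oracle. They combine the search problem of Yamakawa and Zhandry (2024) with a signed cancellation and a planted solution. We adapt their construction to two parties, and analyze it by the method of Göös, Gur, Jain and Li (2025).

This does not by itself give the theorem. A candidate solution of our search problem takes about $n^2$ bits to write, while the problem requires $2^{\Omega(n/\log n)}$ bits of communication. If candidates were actions, as the vertices of a path are in Babichenko and Rubinstein (2017), the resulting bound would be below $2^{\sqrt{\log N}}$. The main step is therefore to store $n^2$ bits in a *mixed* strategy over $2^{O(n)}$ actions, and to let each player check those bits exactly against private information. Rubinstein (2016) stored nearly that much information in a mixed strategy by means of probabilistically checkable proofs. We use a tensor code, together with "inspectors" who gain a fixed amount by pointing out any single violated condition.

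Section 2 states the results. Section 3 constructs the search problem, Section 4 expresses it as the search for the end of a path, and Section 5 constructs the game. Section 6 concludes.

## 2. Priors and Procedures

**2.1 Definitions:** There are two players, $p=1,2$, each with $N$ actions. Player $p$ knows his own payoff function $\pi_p\in[0,1]^{N\times N}$. A pair of mixed strategies is an *$\varepsilon$-equilibrium* if neither player can gain more than $\varepsilon$ by deviating. A prior is *independent* if it is a product $\mu_1\times\mu_2$. It is *diffuse* if each $\mu_p$ has a density on the cube which is bounded above and bounded away from zero.

In a *protocol*, the players send bits to each other, with the speaker determined by the earlier bits. At the end each player privately chooses a mixed strategy. A player's messages and final choice may depend on his payoff function, the earlier messages, and public or private random variables independent of the payoffs. The protocol may be designed for the prior, and computation is unrestricted.

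In a *learning process*, each player chooses a mixed strategy in each period, as a function of his payoff function, past actions, and such random variables. The realized actions are observed by both players.

A *Bayesian strategy process* (BSP) for $\mu$, in the sense of Jordan (1991), is a joint distribution of payoffs and play with payoff marginal $\mu$. Each action is a best response to the conditional distribution of the opponent's action given past play. These conditional distributions, which are required to be independent across players, are the *forecasts*.

Logarithms are to base 2.

**2.2 Theorem:** *There are constants $\varepsilon,c>0$ with the following property. For every sufficiently large $N$ there is an independent diffuse prior $\mu$ on $N\times N$ games such that, with*
$$\Lambda=N^{c/\log\log N},$$
*every protocol using at most $\Lambda$ bits ends at an $\varepsilon$-equilibrium with probability at most $1/\Lambda$.*

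**2.3 Corollary:** *Under this prior, each of the following events has probability at most $\Lambda^{-1/2}$:*

*i) a given learning process uses an $\varepsilon$-equilibrium in some period $t\le\Lambda^{1/3}$;*

*ii) the forecasts of a given BSP for $\mu$ form an $\varepsilon$-equilibrium in some period $t\le\Lambda^{1/3}$.*

**Proof:** Fix $t\le\Lambda^{1/3}$. The players can simulate a learning process up to period $t$ by announcing their actions, which takes at most $2t\lceil\log N\rceil\le\Lambda$ bits. In a BSP, best responses are almost surely unique because $\mu$ has a density. Each action is therefore a function of the player's payoff function and past play, and the same simulation produces the forecasts. Apply the Theorem and sum over $t$. ∎

**2.4 Remarks:** The bounds on the density depend on $N$. The lower bound comes from a uniform component of very small weight, which the proof discards. That component can instead be taken uniform on a ball containing the cube. After rescaling, the prior then satisfies the hypothesis of Jordan's Theorem 3.8, so its BSPs approach Nash equilibrium in every game. Thus convergence in every game is compatible with the delay in Corollary 2.3.

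## 3. A Search Problem

**3.1 Definitions:** Let $n$ be a large multiple of 256, and let $q$ be the least power of 64 exceeding $nm$, where
$$m=\lfloor n/\log n\rfloor .$$
Put
$$k=nm/128,\qquad \delta=2^{-139},\qquad \lambda=\lfloor \delta n/\log q\rfloor,\qquad \ell=2^{\lambda-8}.$$
Then
$$m\log q=O(n),\qquad \lambda=\Theta(n/\log n),\qquad \lambda\le m/2,\qquad q^\lambda\le2^{\delta n}. \tag{1}$$

Let $\gamma$ generate the multiplicative group of $\mathbb F_q$. For $\nu\in\{0,1\}$, let $X_\nu$ be the set of polynomials $f\in\mathbb F_q[U]$ of degree at most $k$ whose coefficient of $U^k$ is $\nu$. Let $X=X_0\cup X_1$. For each *position* $0\le i<n$, define
$$f[i]=\big(f(\gamma^{im+j})\big)_{0\le j<m}\in\mathbb F_q^m .$$

Divide the positions into $n/128$ consecutive *blocks* of size 128. For $a\in\{0,1\}^n$, let
$$D(a)=\prod_{\text{blocks }B}\ \sum_{i\in B}(-1)^ia_i \in\mathbb Z. \tag{2}$$
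Let $a^0_i=1$ if $128$ divides $i$, and $a_i^0=0$ otherwise. Then $D(a^0)=1$.

Each position has a table of *labels* $z_i:\mathbb F_q^m\to\{0,1\}$. We set $z_i(0)=a_i^0$, and all other labels are independent fair bits. Player 1 knows the tables with $i<n/2$, and player 2 knows the rest. Write $z(f)=(z_i(f[i]))_i$. A *solution* is a nonzero $f\in X$ with $D(z(f))\ne0$.

The following Lemma is a case of the list recovery theorem of Guruswami and Rudra (2008). We include their argument with our parameters.

**3.2 Lemma:** *Let $L_0,\dots,L_{n-1}\subset\mathbb F_q^m$ each have at most $\ell$ elements. Then at most $2^{\delta n}$ polynomials $f\in X$ satisfy $f[i]\in L_i$ at $n/8$ or more positions.*

**Proof:** We seek a nonzero polynomial $Q(U,Y_1,\dots,Y_\lambda)$ of degree less than $k$ in $U$ and total degree at most $7\lambda$ in the $Y$'s. It is required to vanish to order $\lambda$ at each point
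$$(\gamma^{im+j},y_j,\dots,y_{j+\lambda-1}),\qquad y\in L_i,\quad 0\le j\le m-\lambda .$$
There are $k\binom{8\lambda}{\lambda}\ge k8^\lambda$ coefficients and at most $nm\ell\,4^\lambda=k8^\lambda/2$ homogeneous linear conditions. So $Q$ exists.

For $f$ as in the statement, $Q(U,f(U),f(\gamma U),\dots,f(\gamma^{\lambda-1}U))$ has degree less than $8\lambda k$. It has at least $(n/8)(m/2)\lambda=8\lambda k$ zeros, counted with multiplicity. Hence it vanishes identically.

Let $\zeta^{q-1}=\gamma$ in an extension field. Then $\zeta^q=\gamma\zeta$, so $\zeta$ has degree $q-1>k$ over $\mathbb F_q$, and $f(\gamma^j\zeta)=f(\zeta)^{q^j}$. Thus $f(\zeta)$ is a root of $Q(\zeta,Y,Y^q,\dots,Y^{q^{\lambda-1}})$. Since $7\lambda<q$, this polynomial is nonzero and has degree less than $q^\lambda$. Finally, $f(\zeta)$ determines $f$. ∎

**3.3 Proposition:** *Suppose the players exchange $C$ bits about their labels, and the messages determine some $f\in X$. Then $f$ is a solution with probability at most*
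$$3C/(\delta\ell)+2^{1-2\delta n}.$$

**Proof:** By fixing any randomization, we may assume that the protocol is deterministic. Given the messages so far, the players' tables are independent, and each player's tables are uniform on some set $Z$. Certain labels, constant on $Z$, will be declared *fixed*. Initially these are the labels $z_i(0)$. Call $Z$ *dense* if every assignment to every set $I$ of unfixed labels has probability at most $2^{-(1-\delta)|I|}$.

We keep both sets dense by giving away information, following Göös, Pitassi and Watson (2020). Suppose a bit reduces the speaker's set from $Z$ to $Z'$. If the current set is not dense, choose a maximal $I$ with an assignment that violates density, and announce whether the speaker has this assignment. If so, fix $I$ and stop. The resulting set is dense by maximality. If not, repeat with the remaining set. If the remaining set is dense, stop with $I=\emptyset$.

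Let $Z''$ be the current set at the start of the final step. The successive sets are nested, so $\Pr(|Z''|\le x|Z'|)\le x$ for all $x>0$. Hence
$$E\log(|Z|/|Z''|)\le1+\log e<3 .$$
The speaker's number of unfixed labels, minus the logarithm of the size of his set, is initially zero and is never negative. The operation just described increases it by at most $\log(|Z|/|Z''|)-\delta|I|$. So the expected number of newly fixed labels over the whole protocol is at most $3C/\delta$. Except with probability $3C/(\delta\ell)$, every table ends with at most $\ell$ fixed labels.

Call $f$ *exposed* if at least $n/8$ of the labels $z_i(f[i])$ are fixed. No nonzero $f$ is initially exposed, since $f[i]=0$ at no more than $k/m=n/128$ positions.

Suppose that a player's set is dense and that fewer than $n/8$ of his labels on $f$ are fixed. He owns $n/256$ blocks, so at least $n/512$ of them contain at most 64 fixed labels. In such a block the unfixed labels can be chosen to make the sum in (2) zero. Indeed, if the fixed labels contribute $x>0$, at least $x$ odd positions are unfixed, and symmetrically if $x<0$. With fair bits, all of his block sums would therefore be nonzero with probability at most
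$$(1-2^{-128})^{n/512}\le2^{-4\delta n}.$$
Density raises this by a factor of at most $2^{\delta n}$. So $f$ is a solution with conditional probability at most $2^{-3\delta n}$.

This bound applies when $f$ first becomes exposed, because the set of the player who did not speak is unchanged. By Lemma 3.2, at most $2^{\delta n}$ polynomials become exposed while all tables have at most $\ell$ fixed labels. The probability that one of them is a solution is thus at most $2^{-2\delta n}$. The same conditional bound applies at the end to a nonzero output that was never exposed. Adding the three probabilities completes the proof. ∎

## 4. Paths with Memory

We now represent solutions as ends of paths. A point on a path will consist of a node, described by $O(n)$ bits, and a binary matrix $M$ with $O(n)$ rows and columns. A *test* is a condition on at most two specified rows of $M$.

**4.1 Lemma:** *There is an injective $\mathbb F_2$-linear map $f\mapsto M(f)$ from polynomials of degree at most $k$ to symmetric $R\times R$ binary matrices, with $R=O(n)$, such that*

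*i) each $f[i]$ is stored in a specified row; and*

*ii) for each $\nu$, the statement "$M=M(f)$ for some $f\in X_\nu$" is a conjunction of tests.*

**Proof:** If $q=2^{6b}$, then
$$q-1=(2^{2b}-1)(2^{2b}-2^b+1)(2^{2b}+2^b+1),$$
and each factor is $O(n^{2/3})$, hence at most $m$. The map from the coefficients of $f$ to its values on $\mathbb F_q\setminus\{0\}$ is a Fourier transform of length $q-1$. By the factorization of Cooley and Tukey (1965), it is a composition of three linear stages. Each stage acts separately on disjoint groups of at most $m$ coordinates.

Merge groups so that each stage has $O(q/m)=O(n)$ groups, still of size at most $m$. Store the input of each group as one word, its output as another, and each $f[i]$ as a further word. By (1), this gives $O(n)$ words of $O(n)$ bits. Pad them with zeros to form the rows of a square matrix $W$, and set
$$M(f)=\begin{pmatrix}0&W\\W^{\mathsf T}&0\end{pmatrix}.$$
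The conditions defining the image of $X_\nu$ are symmetry, the prescribed zeros, the prescribed coefficients of $f$, the input–output relation of each group, and equality between copies of the same field element. Each involves at most two rows. ∎

We may increase $R$ by adding zero rows and columns.

**4.2 Definitions:** A *transversal* $T$ contains one position from each block. Let $T_0$ consist of the multiples of 128. Expanding (2) gives
$$D(a)=\sum_{T:\ a_i=1\text{ for all }i\in T}(-1)^{\sum_{i\in T}i}. \tag{3}$$
Give the pair $(\nu,T)$ the sign $(-1)^{\nu+\sum_{i\in T}i}$, and let
$$d_T=\prod_{i\in T}\prod_{0\le j<m}(U-\gamma^{im+j}).$$
This polynomial is monic of degree $k$. Since the field has characteristic two, adding $d_T$ interchanges $X_0$ and $X_1$. It leaves $f[i]$ unchanged for $i\in T$.

The directed graph $G$ has a node $o$ and nodes $(\nu,T,b)$, where $b$ is a binary string of length at most $n$. Its edges are as follows.

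a) If $b$ has length less than $n$, join $(\nu,T,b)$ to $(\nu,T,b0)$ and $(\nu,T,b1)$. Direct these edges toward the longer string if $(\nu,T)$ is negative, and toward the shorter string otherwise.

b) For positive $(\nu,T)$, there is an edge from $(\nu,T,\emptyset)$ to $(1-\nu,T,\emptyset)$.

c) Fix $\nu$ and $a\in\{0,1\}^n$ with $D(a)=0$. By (3), the transversals on which $a$ is identically one split equally between the two signs. Pair them, and direct an edge from each negative $(\nu,T,a)$ to its positive partner $(\nu,T',a)$.

d) There is an edge from $o$ to $(0,T_0,a^0)$.

This graph has $2^{O(n)}$ nodes, each meeting at most three edges, and no two edges have the same pair of endpoints. Let $\Delta(u,u')=M(d_T)$ if $u$ and $u'$ are joined, in either direction, by the type (b) edge for $T$. Let $\Delta(u,u')=0$ for all other pairs.

Call $(o,M)$ *live* if $M=0$. Call $((\nu,T,b),M)$ live if $M=M(f)$ for some $f\in X_\nu$, the string $z(f)$ begins with $b$, and $z(f)$ is identically one on $T$.

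The graph $H$ has an edge from $(u,M)$ to $(u',M+\Delta(u,u'))$ whenever both pairs are live and $u\to u'$ is an edge of $G$. For a given edge of $G$, this condition is a conjunction of tests on $M$, each depending on the labels of at most one player. *Player $p$'s tests* for the edge are those involving his labels, together with all those involving no labels. The latter include the symmetry of $M$.

**4.3 Lemma:** *Each vertex of $H$ has at most one incoming and at most one outgoing edge. If $(u,M)$ meets exactly one edge and $u\ne o$, then $M=M(f)$ for a solution $f$.*

**Proof:** Fix a live $((\nu,T,b),M(f))$. For this $\nu$, $T$ and $f$, the live strings are exactly the prefixes of $z(f)$. They form a directed path of type (a) edges.

At the empty string, the path continues through the type (b) edge, whose other end is live by the properties of $d_T$. At the full string $z(f)$, it continues through a type (c) edge if $D(z(f))=0$. If $f=0$, then necessarily $\nu=0$ and $T=T_0$, and it continues through the type (d) edge. In each case the directions agree. The only remaining case is that $f$ is a solution. ∎

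## 5. Construction of the Game

We use the following result of Dinur, Sudan and Wigderson (2006), in the form given by Dinur, Evra, Livne, Lubotzky and Mozes (2022). It says that there are good binary codes whose tensor squares are agreement testable. Dots denote inner products over $\mathbb F_2$.

**5.1 Lemma:** *There is $\kappa\in(0,1)$ such that, for every large $R_0$, there are $R\ge R_0$, $J=O(R_0)$, and vectors $g_1,\dots,g_J$ spanning $\mathbb F_2^R$, with these properties.*

*i) If $w\ne0$, then $g_j\cdot w=1$ for at least a fraction $\kappa$ of the indices $j$.*

*ii) Suppose that two lists $(v_j)$ and $(v'_j)$ in $\mathbb F_2^R$ satisfy $g_{j'}\cdot v_j=g_j\cdot v'_{j'}$ for all but a fraction $x$ of the pairs $(j,j')$. Then there is a matrix $M$ such that each of the equations $v_j=Mg_j$ and $v'_j=M^{\mathsf T}g_j$ holds for all but a fraction $x/\kappa$ of the indices.*

Enlarge the matrices of Section 4 to this size $R$. Set $\tau=\kappa^2/1600$ and $\theta=10^{-4}$.

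**5.2 Definitions:** We next define a map whose approximate fixed points will lie at ends of paths. It is a version of the construction of Hirsch, Papadimitriou and Vavasis (1989), as developed by Rubinstein (2016). A height $h$ controls motion along the path, and an alarm raises the height whenever the position or memory is invalid.

Give $\mathbb R^d$ the inner product $\langle y,y'\rangle=d^{-1}\sum_i y_iy'_i$. Additional coordinates will have weight one. For a suitable $d=O(n)$, a random choice gives vectors $x_u\in\{-1,1\}^d$, one for each node, with $|\langle x_u,x_{u'}\rangle|\le\theta$ whenever $u\ne u'$.

Regard a point $\xi$ on an edge of $G$ as a probability distribution on its endpoints. Distances in $G$ are measured along edges, each of length one. Put $\iota(\xi)=\sum_u\xi_ux_u$, and let $Y$ be the closed $\theta$-neighborhood of $\iota(G)$. For $y\in Y$, define $\rho(y)$ by normalizing the weights $(\langle y,x_u\rangle-2\theta)_+$.

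If $\|y-\iota(\xi)\|\le\theta$, then $|\langle y,x_u\rangle-\xi_u|\le2\theta$ for every $u$. Consequently
$$\operatorname{supp}\rho(y)\subset\operatorname{supp}\xi,\qquad \operatorname{dist}(\rho(y),\xi)\le10\theta. \tag{4}$$
Two points of $G$ whose coordinates differ by at most $x<1/2$ are within distance $2x$. Hence $\rho$ is Lipschitz when distances in $G$ are truncated at one.

Color the edges with five colors so that edges sharing a node have different colors. For $\alpha\in\{0,1\}^5$, let $\Gamma_\alpha$ be the union of the edges whose color $\chi$ has $\alpha_\chi=1$. For $y\in Y$, $\xi=\rho(y)$, $h\in[-1,2]$ and $\beta\ge0$, define the *alarm*
$$A_\alpha=\min\Big\{2,\ \max\Big\{\tfrac2\theta\operatorname{dist}(y,\iota(G)),\ \ 20\operatorname{dist}(\xi,\Gamma_\alpha),\ \ \tfrac\beta\tau,\ \ \min\{2h,\,40\operatorname{dist}(\xi,o)\}\Big\}\Big\}. \tag{5}$$
Set $A_\alpha=2$ for $y\notin Y$.

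For $|h|\le1$, define $\Psi_\alpha(y,h)$ first on the set where three conditions hold: $y\in Y$; $\xi$ is within $0.1$ of $\Gamma_\alpha$; and no node within $0.25$ of $\xi$ has two incoming or two outgoing edges in $\Gamma_\alpha$. Start from the point of $\Gamma_\alpha$ nearest to $\xi$. Slide a distance $|h|/10$ along $\Gamma_\alpha$, backward if $h>0$ and forward if $h<0$, stopping if the path ends. Then apply $\iota$.

For nearby arguments, the nearest-point map and the slide do not increase distances in $G$, and the length of the slide is Lipschitz in $h$. Since $\Psi_\alpha$ is also bounded, it is Lipschitz on this set. Extend it to all $(y,h)$ by Kirszbraun's theorem, and project its values onto $[-1,1]^d$.

For $y\in Y$, the alarm depends on $\alpha$ only through the edges within $0.25$ of $\xi$. So does membership in the original domain of $\Psi_\alpha$, and so does its value there. We refer to this property as *locality*.

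Let $A$ and $\Psi$ be the multilinear interpolations of these maps over $\alpha\in[0,1]^5$. Given *reports* $r_1,r_2\in[0,1]^6$, put
$$\alpha_\chi=1-\max\{r_{1\chi},r_{2\chi}\},\qquad\beta=r_{16}+r_{26}.$$
Define $F(y,h,r_1,r_2)=(y^*,h^*)$ by
$$y^*=(1-(h-1)_+)\,\Psi(y,\min\{h,1\})+(h-1)_+\,x_o, \tag{6}$$
$$h^*=\max\{-1,\min\{2,\ h+A-1\}\}. \tag{7}$$
The Lipschitz constant of $F$ is independent of $n$, and $F$ does not depend on the labels.

**5.3 The Game:** Let $\eta>0$ be a small constant. Each player consists of eight *agents*: a memory agent, a monitor, five inspectors, and a navigator. A player's action specifies an action for each of his agents, and his payoff is the sum of theirs. An agent's payoff depends on her own action and the opposing player's action. Below, $y'$ is the vector chosen by the opposing navigator.

*Memory agents.* A memory agent chooses $(u,j,v)$. Here $u$ is a node, called her *tag*, $j\le J$, and $v\in\mathbb F_2^R\cup\{\bot\}$. If $u=o$, she must choose $v=0$. When $v\ne\bot$, the *reading* of her action at a node $u'$ is $v+\Delta(u,u')g_j$.

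Actions $(u,j,v)$ and $(u',j',v')$ of the two memory agents *conflict* if $v,v'\ne\bot$ and
$$g_{j'}\cdot(v+\Delta(u,u')g_j)\ne g_j\cdot v'.$$
This relation is symmetric because $\Delta(u,u')$ is a symmetric matrix. The payoff of a memory agent is
$$\eta^{-1}\langle y',x_u\rangle-\eta^{-1}\big(1_{j\in I}-|I|/J\big)-1_{\rm conflict}-\tau1_{v=\bot},$$
where $I$ is the opposing monitor's action.

*Monitors.* A monitor chooses $I\subset\{1,\dots,J\}$. She receives $1_{j\in I}-|I|/J$, where $j$ is the opposing memory agent's index. This device goes back to Althöfer (1994).

*Inspectors.* Player $p$ has one inspector for each color $\chi$. She chooses a tag $u$ and receives $\eta^{-1}\langle y',x_u\rangle$. She may also make a *claim*, which specifies two row indices and asserts a value for each row.

A claim pays an additional $+1$ if $u$ meets an edge $e$ of color $\chi$ and the asserted rows fail one of player $p$'s tests for $e$. Otherwise it pays $-1$. If $e$ exists, she is also fined $4/\kappa$ for each assertion contradicted by the opposing memory agent. The action $(u',j,v)$ *contradicts* "row $i$ is $w$" if $v=\bot$, or if the $i$th coordinate of its reading at the tail of $e$ differs from $g_j\cdot w$.

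*Navigators.* Let $\hat r_p\in\{0,1\}^6$ record which of player $p$'s inspectors make claims and, in its last coordinate, whether his memory agent chooses $\bot$. Navigator 1 chooses a point $\omega_1=(y,h,r_1,r_2)$, and navigator 2 chooses a point $\omega_2=(y,h,r_1)$. Each chooses from an $\eta^2$-net of the corresponding box, with $y\in[-1,1]^d$, $h\in[-1,2]$ and $r_p\in[0,1]^6$. Their payoffs are
$$-\|\omega_1-(\omega_2,\hat r_2)\|^2\qquad\text{and}\qquad-\|\omega_2-(F(\omega_1),\hat r_1)\|^2 .$$
This is the imitation device used by Babichenko and Rubinstein (2017).

For fixed $\eta$, each player has $2^{O(n)}$ actions and payoffs are $O(1/\eta)$. The labels enter only through the inspectors. So *player $p$'s payoff function depends only on his own labels*.

**5.4 Remarks:** Fix an $\eta^4$-equilibrium. Payoffs are additive over agents, so no agent can gain more than $\eta^4$ by changing her marginal strategy. Until the proof of Theorem 2.2, constants in $O(\cdot)$ are independent of $n$ and $\eta$, and $\eta$ is sufficiently small.

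Let $(y,h)$ be the mean of navigator 2's choice of these coordinates, and let $r_p=E\hat r_p$. A navigator's expected loss is her mean squared distance from the mean of her target, plus a constant. Hence navigator 1 is within $O(\eta^2)$ of $(y,h,r_1,r_2)$ in root mean square. Since $F$ is Lipschitz, navigator 2's condition gives
$$\|(y,h)-F(y,h,r_1,r_2)\|=O(\eta). \tag{8}$$
Both navigators have mean vector $y+O(\eta^2)$. From now on, $\alpha$, $\beta$, $A$ and $\Psi$ are evaluated at these means. In particular, $\beta$ is the sum of the two probabilities of $\bot$.

Suppose that a memory agent's index has total variation distance $t$ from the uniform distribution. The opposing monitor then earns at least $t-\eta^4$. By keeping her tag, drawing $j$ uniformly and choosing $v=0$, the memory agent gains at least $(t-\eta^4)/\eta-2$. So both indices are within $O(\eta)$ of uniform.

If $y\in Y$, put $\xi=\rho(y)$ and call a node $u$ *usable* if $\xi_u\ge0.3$. Either one node is usable, or both ends of one edge are. By (4), $|\langle y,x_u\rangle-\xi_u|\le12\theta$. An unusable tag therefore earns at least $0.1/\eta$ less than the best tag. All other payoff terms are $O(1)$, except the monitor term, which a change of tag does not affect. So each agent chooses an unusable tag with probability $O(\eta)$. Note that every edge within $0.25$ of $\xi$ meets every usable node.

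**5.5 Lemma:** *Suppose that $y\in Y$ and $\beta\le2\tau$. There are matrices $M_u$ for the usable nodes, with $M_{u'}=M_u+\Delta(u,u')$, which have the following properties. Call a memory action $(u,j,v)$* correct *if $u$ is usable and $v=M_ug_j$ (for player 1) or $v=M_u^{\mathsf T}g_j$ (for player 2).*

*i) Each memory agent is correct with probability at least $1-\kappa/40$.*

*ii) Let $e$ be an edge of color $\chi$ within $0.25$ of $\xi$. Call it* active *if the corresponding edge at $(u,M_u)$, for usable $u$, belongs to $H$. Then $\alpha_\chi=1-O(\eta)$ if $e$ is active, and $\alpha_\chi=O(\eta)$ otherwise.*

*iii) If $o$ is not usable, or if $M_o=0$, then $\beta=O(\eta)$.*

**Proof:** (i) An action with tag other than $o$ can be replaced by $\bot$ at cost $\tau$, and two actions with tag $o$ never conflict. Hence the probability of conflict is at most $2\tau+2\eta^4$.

Read all actions at one usable node $u$. Two actions with usable tags, neither of them $\bot$, conflict exactly when their readings violate $g_{j'}\cdot v=g_j\cdot v'$. Modify each agent's distribution by making $j$ exactly uniform and by assigning the reading $0$ to $\bot$ and to unusable tags. The equation then fails with probability at most $2\tau+\beta+O(\eta)\le5\tau$.

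For each agent and each $j$, draw one reading from the modified conditional distribution given $j$. This produces two lists. Consider the failure rates between the two lists, and between each list and the other agent's modified distribution. Each of these three rates has expectation at most $5\tau$, so for some draw all are at most $15\tau$.

Lemma 5.1(ii) gives a matrix $M_u$ which agrees with each list except at a fraction $15\tau/\kappa\le\kappa/2$ of the indices. By Lemma 5.1(i), a reading that disagrees with $M_u$ fails against at least a fraction $\kappa/2$ of the other list. Such readings therefore have modified probability at most $30\tau/\kappa$. Undoing the modification, an action is incorrect with probability at most
$$30\tau/\kappa+\beta+O(\eta)\le40\tau/\kappa=\kappa/40 .$$

(ii) Let $M$ be $M_u$ translated by $\Delta$ to the tail of $e$. Player 2's inspector is checked against the rows of $M$, and player 1's against the rows of $M^{\mathsf T}$. With a usable tag, a claim whose assertions are both true has an expected fine of at most $(4/\kappa)(2\kappa/40)=1/5$. A false assertion is contradicted with probability at least $\kappa-\kappa/40-O(\eta)\ge3\kappa/4$, so its expected fine is at least 3.

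Thus, if one of the inspector's tests fails, some claim earns at least $4/5$. If none fails, every claim earns at most $-1$. She therefore makes a claim with probability $1-O(\eta)$ in the first case and $O(\eta)$ in the second.

If $e$ is active, then $M=M^{\mathsf T}$ and all tests pass. If $e$ is inactive, then either $M$ is not symmetric, and both inspectors have a failed test, or $M$ is symmetric and at least one of them does.

(iii) Under the hypothesis, an incorrect action with a usable tag does not have tag $o$. If it is not $\bot$, then by (i) it conflicts with probability at least $\kappa-\kappa/40-O(\eta)\ge\kappa/2$. It is then worse than $\bot$ by at least $\kappa/2-\tau$, so such actions have probability $O(\eta)$.

It follows that every correct action conflicts with probability $O(\eta)$. Replacing $\bot$ by the correct vector gains $\tau-O(\eta)$, so $\bot$ also has probability $O(\eta)$. ∎

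**5.6 Proposition:** *For every choice of labels, in every $\eta^4$-equilibrium, player 1's mixed strategy determines a solution. The decoding rule does not depend on the labels.*

**Proof:** By (7) and (8),
$$A\ge1.1\ \Rightarrow\ h=2-O(\eta),\qquad\qquad A\le0.9\ \Rightarrow\ h=-1+O(\eta). \tag{9}$$
When Lemma 5.5 applies, let $\Gamma$ be the union of the active edges within $0.25$ of $\xi$. By locality, $A$ equals, up to $O(\eta)$, the value of (5) computed with $\Gamma$. If $\xi$ is within $0.1$ of $\Gamma$, the same is true of $\Psi$, because Lemma 4.3 excludes branching.

*Step 1: If $y=x_o+O(\eta)$, then $A=O(\eta)$.* By (4), $\xi=o$. Both memory agents choose tag $o$, and hence $v=0$, with probability $1-O(\eta)$. So $\beta=O(\eta)$ and Lemma 5.5 applies. Its part (i) and Lemma 5.1(i) give $M_o=0$. The edge leaving $o$ is then active, and every term in the maximum in (5) is $O(\eta)$.

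*Step 2: $A\le3/2$.* Otherwise (9), (6) and (8) give $y=x_o+O(\eta)$, contrary to Step 1. Hence some $A_\alpha$ is at most $3/2$, which implies $y\in Y$ and $\beta\le2\tau$. So Lemma 5.5 applies, and (5) gives $\operatorname{dist}(\xi,\Gamma)\le0.08$.

*Step 3: $\beta=O(\eta)$.* If $o$ is usable, the only edge within $0.08$ of $\xi$ is the edge leaving $o$. That edge is therefore active, so $M_o=0$. In either case Lemma 5.5(iii) applies.

*Step 4: $h\le0.8$.* Otherwise (5) and Step 2 put $\xi$ within $0.04$ of $o$. The backward slide has length at least $0.08$, so it ends at $o$. Then (6) and (8) give $y=x_o+O(\eta)$. By Step 1 and (9), $h=-1+O(\eta)$, a contradiction.

*Step 5.* Now (6) and (8) give $y=\iota(\xi')+O(\eta)$, where $\xi'\in\Gamma$ is the end of the slide. By (4), $\xi$ lies in $\Gamma$ and is within $10\theta=0.001$ of $\xi'$. The first three terms in the maximum in (5) are therefore $O(\eta)$.

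If $A\le0.9$, then $h\le-0.9$. If $A>0.9$, the last term is at least $0.8$, so $h\ge0.4$ and $\operatorname{dist}(\xi,o)\ge0.02$. In both cases a slide of intended length at least $0.04$ has stopped after at most $0.001$. So $\xi'$ is a node $u$ meeting exactly one active edge. Moreover $u\ne o$: a forward slide cannot stop at $o$, and the backward slide begins too far from it. By Lemma 4.3, $M_u=M(f)$ for a solution $f$.

Finally, $u$ is the only usable node. So player 1's memory agent chooses $v=M_ug_j$ with probability at least $1-\kappa/40$. Her index is nearly uniform, so by Lemma 5.1(i) no other matrix has this property. Her strategy thus determines $M_u$, and hence $f$. ∎

**Proof of Theorem 2.2:** Fix $\eta$ so that Proposition 5.6 holds. There is a constant $K$ such that each player has at most $2^{Kn}$ actions. Given $N$, let $n$ be the largest multiple of 256 with $2^{Kn}\le N$, and duplicate actions until each player has exactly $N$. Rescale payoffs to $[0,1]$ by a fixed affine map, and denote them by $\pi_p^z$. There is a constant $\varepsilon\in(0,1)$ such that every $3\varepsilon$-equilibrium of the rescaled game gives an $\eta^4$-equilibrium of the original.

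Independently for each player, draw his labels and a uniform point $\tilde\pi_p\in[0,1]^{N\times N}$. With probability $1-2^{-n}$, set
$$\pi_p=(1-\varepsilon)\pi^z_p+\varepsilon\tilde\pi_p ,$$
and otherwise set $\pi_p=\tilde\pi_p$. The resulting prior is independent and diffuse. Except with probability $2^{1-n}$, every payoff is within $\varepsilon$ of the corresponding payoff in $\pi^z$. In that event, an $\varepsilon$-equilibrium of $\pi$ is a $3\varepsilon$-equilibrium of $\pi^z$.

Consider a protocol using at most $\Lambda$ bits. Players who know their labels can generate their payoff functions privately and run it. Player 1 can then decode his final strategy and announce the resulting polynomial, using $O(n^2)$ more bits. He announces $0$ if decoding fails. By Propositions 5.6 and 3.3, the protocol reaches an $\varepsilon$-equilibrium with probability at most
$$\frac{3(\Lambda+O(n^2))}{\delta\ell}+2^{1-2\delta n}+2^{1-n}.$$
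Since $n=\Theta(\log N)$, (1) gives $\log\ell=\Theta(\log N/\log\log N)$. For sufficiently small $c$ and large $N$, the displayed quantity is at most $1/\Lambda$. ∎

## 6. Conclusion

Independence of payoffs is enough for Bayesian players to learn equilibrium eventually, but it does not let them learn it in a number of periods polylogarithmic in the size of the game. Jordan (1991) asks how little coordination suffices for convergence. Theorem 2.2 shows that, for some independent priors, no amount of coordination suffices for fast convergence, even with two players.

The bound falls short of a fixed power of $N$. The factor $\log\log N$ enters only through the size of the lists in Lemma 3.2, and we do not know whether it can be removed. The theorem also concerns a constructed prior and a very small constant $\varepsilon$. It gives no lower bound for the uniform prior.
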